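# The asymptotic integrality gap of Nguyen's LP relaxations for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen defined a family of LP relaxations of the metric Asymmetric Traveling Salesman Problem (ATSP) by adding the connectivity and balance constraints with coefficients $a,b>0$. He rounds a solution by converting it into a Held-Karp solution, so the loss from restoring balance is multiplied by the Held-Karp integrality gap. We show that this second factor disappears as $a/b$ grows. With $q=1+a/b$, the integrality gap of his LP is at least $q+1$ and at most $q+13\sqrt q+O(1)$.

The upper bound comes from a general rounding theorem. If a circulation $f$ dominates a fractional spanning arborescence $\alpha$, then for every $0<\varepsilon\le 1$ one can find in polynomial time a tour of cost at most $(1+\varepsilon)c(f)+O(1/\varepsilon)c(\alpha)$. Thus the constant factor in rounding for the ATSP has to be paid only on the arborescence.

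**Key words:** ATSP, integrality gap, circulation, arborescence

## 1 Introduction

An instance of the Asymmetric Traveling Salesman Problem (ATSP) is a complete directed graph on a vertex set $V$, with nonnegative costs $c$ that obey the triangle inequality. The task is to find a cheapest Hamiltonian cycle. By shortcutting, it is enough to find a *tour*, that is, a connected Eulerian multigraph spanning $V$. The usual lower bound is the Held-Karp relaxation [9], which asks for a circulation entering every nonempty proper subset of $V$ with value at least 1. Its integrality gap $\rho$ lies between 2 and 12.27 [2, 8].

**Notation.** We write $\delta^{in}(S)$ and $\delta^{out}(S)$ for the edges entering and leaving $S$, and $c(x)=\sum_e c_ex_e$. All vectors on edges are nonnegative. We fix a root $r$ and call a vector $z$ *rooted* if $z(\delta^{in}(S))\ge1$ for every nonempty $S\subseteq V-r$. By a theorem of Edmonds [4], $z$ is rooted exactly when it dominates a convex combination of spanning arborescences directed away from $r$. Our constructions may create parallel edges, and loops of cost zero.

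**Nguyen's LP.** For $a,b>0$, Nguyen [11] proposed the relaxation

$$
\begin{aligned}
\min\quad & c(x)\\
\text{subject to}\quad & (a+b)\,x(\delta^{in}(S))-b\,x(\delta^{out}(S))\ge a \qquad \forall\, \emptyset\ne S\subseteq V-r,\\
& x(\delta^{in}(r))=x(\delta^{out}(r))=1,\\
& x\ge0 .
\end{aligned}\tag{1}
$$

It depends only on $q=1+a/b$. He worked out the case $a=b=1$, where he showed that extreme solutions have at most $2|V|-2$ non-zero variables and that the value is within a factor 24 of the Held-Karp bound. He noted that similar results hold for all $a$ and $b$.

His argument has two stages. Hoffman's circulation theorem first turns a solution of (1) into a Held-Karp solution, which must then be rounded to a tour. The first stage loses exactly $q+1$ in the worst case (Section 2), so this route bounds the gap of (1) by $(q+1)\rho$. No improvement of $\rho$ can bring this product below $2(q+1)$.

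We ask whether the two losses really multiply. There is a reason to doubt it. When the first stage is expensive, most of its cost goes into restoring balance, and balance alone is an integral network flow problem. The difficulty is that connectivity and balance must be achieved by the same integral solution.

**Our results.** In Section 2 we show that the integrality gap of (1) satisfies

$$q+1\;\le\;\text{gap}\;\le\; q+13\sqrt q+O(1)$$

for all $a,b>0$ (Theorem 1). The gap is therefore $(1+o(1))\,a/b$ as $a/b\to\infty$, whatever the value of $\rho$ is. In this limit, turning a solution into a tour is no more expensive in the worst case than turning it into a Held-Karp solution.

In Section 3 we prove the rounding theorem behind the upper bound. Given a circulation $f$, a rooted vector $\alpha\le f$ and an integer $t\ge2$, we find in polynomial time a tour of cost at most

$$\frac{t+6}{t-1}\,\bigl(c(f)+6t\,c(\alpha)\bigr)$$

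(Theorem 2). The proof uses only classical facts about flows and arborescences. The case $\alpha=f$ says that $\rho$ is finite, though with a poor constant. The new feature is that the coefficient of $c(f)$ tends to 1.

Our explicit bound improves on the product bound obtained from [8] for all $q\ge9$. It gives no improvement for $a=b=1$, and we do not know whether the term $\sqrt q$ is needed.

**Related Work.** Svensson [14] bounded $\rho$ for node-weighted costs, and Svensson, Tarnawski and Végh [15] bounded it in general. The constant was reduced by Traub and Vygen [16], Vygen [17], and Hajiaghayi and Yun [8]. Another approach completes a thin tree by Hoffman's theorem [1], and it gives a constant bound by the recent proof of the strong thin tree conjecture [12]. All these guarantees multiply the cost of the whole circulation by a constant.

The closest result to Theorem 2 is due to Christalla and Traub [3], who improved a theorem of Friggstad [6]. For the problem of covering $V$ by $k$ walks from a common source to a common sink, they find at most $(1+\varepsilon)k$ walks of cost $O(1/\varepsilon)$ times the LP value. There the flow that provides connectivity is balanced at all vertices but two. In Theorem 2, $\alpha$ may be unbalanced at every vertex, as the application to (1) requires. Like them, we control the dual variables by solving a modified LP.

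Several of our tools come from [14, 15, 16]:

- laminar families of strongly connected tight sets, and paths that enter each set once;
- a recursion that is paid for by a heaviest such path;
- rerouting flow through an auxiliary vertex before rounding.

The flow in Lemma 5 is a relative of the witness flows of [15, 16]. In [16] the circulation is split into two layers and then doubled, which we cannot afford. We instead close our flow up into a separate, cheap circulation.

## 2 The integrality gap of Nguyen's LP is asymptotically $a/b$.

The integrality gap of (1) is the supremum, over all instances, of the ratio between the cost of an optimal tour and the value of (1).

**Theorem 1.** *Let $a,b>0$ and $q=1+a/b$. For every integer $t\ge2$, the integrality gap $\gamma$ of (1) satisfies*

$$q+1\;\le\;\gamma\;\le\;(q+1)\,\frac{t+6}{t-1}\Bigl(1+\frac{6t}{q}\Bigr).$$

*In particular, $\gamma\le q+13\sqrt q+O(1)$. The same bounds hold if the optimal tour is replaced by an optimal integral solution of (1).*

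We use the following standard facts about flows; see [10, 13].

**Lemma 1 (Hoffman).** *Let $0\le l\le u$. There is a circulation $f$ with $l\le f\le u$ if and only if $l(\delta^{in}(S))\le u(\delta^{out}(S))$ for all $S$. If the bounds are integral or infinite and such a circulation exists, then for nonnegative costs some cheapest one is integral.*

*Given supplies $\mu$ and demands $\nu$ of equal total, a flow from $\mu$ to $\nu$ within capacities $u$ exists if and only if $\nu(X)-\mu(X)\le u(\delta^{in}(X))$ for all $X$.* □

The next lemma is Nguyen's first stage with sharp constants.

**Lemma 2.** *Let $x$ be a solution of (1). Then $\alpha=(1+1/q)x$ is rooted, and there is a circulation $f$ with $\alpha\le f\le(q+1)x$.*

*Proof.* Let $S\subseteq V-r$ be nonempty, and put $I=x(\delta^{in}(S))$ and $O=x(\delta^{out}(S))$. Dividing the constraint of $S$ by $b$ gives $qI-O\ge q-1$. In particular, $O\le qI$.

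We claim that also $I\le qO$. If $S=V-r$, then $I=O=1$. Otherwise let $T=V-r-S$, and let $s$ be the total value of the edges between $r$ and $S$ in both directions. The value entering $T$ is $1-s+O$ and the value leaving it is $1-s+I$. The constraint of $T$ thus reads $qO-I\ge(q-1)s$, which proves the claim.

It follows that $qI-I/q\ge q-1$, that is, $I\ge q/(q+1)$. So $\alpha$ is rooted. The two directions of every cut are within a factor $q$ of each other, so Lemma 1 gives a circulation between $\alpha$ and $q\alpha=(q+1)x$. □

*Proof (of Theorem 1).* Apply Theorem 2, proved in the next section, to the vectors of Lemma 2. We obtain a Hamiltonian cycle of cost at most

$$\frac{t+6}{t-1}\Bigl(q+1+6t\,\frac{q+1}{q}\Bigr)c(x),$$

and every Hamiltonian cycle is an integral solution of (1). For $t=\lceil\sqrt q\,\rceil+1$ the factor is at most

$$(q+1)\Bigl(1+\frac7{\sqrt q}\Bigr)\Bigl(1+\frac6{\sqrt q}+\frac{12}q\Bigr)=q+13\sqrt q+O(1).$$

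For the lower bound, let $V=\{r,u,v\}$. The edges leaving $v$ cost 1 and all others cost 0; these costs obey the triangle inequality. Put

$$x_{ru}=x_{ur}=1,\qquad x_{uv}=\frac q{q+1},\qquad x_{vu}=\frac1{q+1}.$$

The constraints of $\{u\}$, $\{v\}$ and $\{u,v\}$ hold with equality, and $c(x)=1/(q+1)$. By Lemma 2, every solution of (1) has positive value leaving $v$. Hence every integral solution costs at least 1, as does every Held-Karp solution. □

**Note:** The upper bound uses nothing about (1) beyond Lemma 2. Suppose that $z$ is rooted and $\beta$-balanced [5], meaning that $z(\delta^{out}(S))\le\beta z(\delta^{in}(S))$ for all $S\subseteq V$. Lemma 1 gives a circulation between $z$ and $\beta z$, and Theorem 2 then gives a tour of cost $(\beta+O(\sqrt\beta))\,c(z)$.

## 3 Rounding a circulation that dominates a fractional arborescence

**Theorem 2.** *Let $f$ be a circulation, let $\alpha\le f$ be rooted, and let $t\ge2$ be an integer. In polynomial time one can find a tour of cost at most*

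$$\frac{t+6}{t-1}\,\bigl(c(f)+6t\,c(\alpha)\bigr).$$

We first treat the case where the edges of the rooted vector can be paid for by weights on their endpoints (Lemma 3). In general, duality provides weights on a laminar family of sets instead (Lemma 4). Lemmas 5 and 6 replace the edges that are not paid for by vertex weights. They do so at a small cost, and with a loss of only $1/t$ in connectivity.

**Lemma 3.** *Let $f$ be a circulation and let $z\le f$ be rooted. Let $\ell:V\to\mathbb R_+$ satisfy $c_{uv}\le\ell(u)+\ell(v)$ whenever $z_{uv}>0$. Then one can find a tour of cost at most $c(f)+6\ell(V)$.*

*Proof.* We grow a set $R$, starting from $\{r\}$, while modifying $f$ and $z$. Throughout, $f$ is a circulation, $z\le f$, the vector $z$ is unchanged inside $V\setminus R$, and $z(\delta^{in}(S))\ge1$ for all nonempty $S\subseteq V\setminus R$.

Suppose $R\ne V$. In the support of $z$ on $V\setminus R$, let $Q$ be a strongly connected component with no entering edge. All the value of $z$ entering $Q$ comes from $R$. We can therefore choose $\mu\le z$ of total value 1 on the edges from $R$ to $Q$.

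For every ordered pair of vertices of $Q$, equal or not, fix a simple path between them in the support of $z$ inside $Q$. Let $P$, from $s$ to $s'$, be one of these paths with the largest total vertex weight $\ell(P)$. Then $c(P)\le2\ell(P)$, and $c_{vv'}\le2\ell(P)$ for all $v,v'\in Q$.

Create an auxiliary vertex $n_P$. For each edge $uv$, remove $\mu_{uv}$ from both $f$ and $z$. In $f$, send this amount along

$$u\to n_P\to s'\to v,$$

where the three edges cost $c_{us}$, $c(P)$ and $c_{s'v}$. Add the flow on the last edge to $z$ as well. Since $c_{us}\le c_{uv}+c_{vs}$, the cost of $f$ rises by at most $6\ell(P)$. Now add the vertices of $P$ to $R$. The invariants persist, because an edge from $R$ to $v$ has been replaced in $z$ by another such edge.

At the end, the chosen paths partition $V-r$, so the cost has risen by at most $6\ell(V)$. Each edge $n_P\to s'$ carries one unit. By Lemma 1, there is an integral circulation of no greater cost on the same edges that uses all the edges $n_P\to s'$.

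Replace each $n_P$ by $s$, and each edge $n_P\to s'$ by $P$. The resulting Eulerian multigraph contains every chosen path. It also contains an edge into each path from a vertex that joined $R$ earlier. Hence it is a tour. □

The next lemma re-optimizes $f$ and $\alpha$ with a penalty $M$ on $\alpha$. A large penalty makes the dual weights small.

**Lemma 4.** *Let $f_0$ be a circulation, let $\alpha_0\le f_0$ be rooted, and let $M>0$. One can find a circulation $f$, a rooted vector $\alpha\le f$ with support $G$, a laminar family $\mathcal L$ on $V-r$ containing all singletons, and weights $w:\mathcal L\to\mathbb R_+$ of total $\Lambda$, such that:*

1. *$M\Lambda=c(f)+Mc(\alpha)\le c(f_0)+Mc(\alpha_0)$.*
2. *No edge of $G$ enters $r$. For each $S\in\mathcal L$, we have $\alpha(\delta^{in}(S))=1$ and $G[S]$ is strongly connected.*
3. *For each edge $e$ of $G$, $c_e$ is at most the total weight of the members of $\mathcal L$ that $e$ enters.*

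*Proof.* Minimize $(M+1)c(\alpha)+c(g)$ over $\alpha,g\ge0$ such that $\alpha$ is rooted and $f=\alpha+g$ is a circulation. Let $\phi$ be the optimum. Moving value from $\alpha$ to $g$ does not increase the objective. So we may take $\alpha$ to be a minimal rooted vector, and hence a convex combination of arborescences. Its in-degree is then 0 at $r$ and 1 elsewhere.

An optimal dual solution consists of potentials $\pi$ and values $y_S\ge0$ of total $\phi$. For every edge $uv$ they satisfy

$$\sum_{S:\,uv\in\delta^{in}(S)}y_S\;\le\;c'_{uv}:=(M+1)c_{uv}-\pi_u+\pi_v,\qquad \pi_u-\pi_v\le c_{uv}.$$

The second inequality gives $c'\ge Mc$. The first shows that every rooted vector has $c'$-cost at least $\phi$. Since $\alpha+g$ is a circulation,

$$c'(\alpha)=(M+1)c(\alpha)+\sum_{uv}g_{uv}(\pi_u-\pi_v)\le\phi .$$

So $\alpha$ is a cheapest rooted vector for $c'$, and its cost is $\phi$.

Run Edmonds' arborescence algorithm on $G$ with costs $c'$. It produces an optimal dual solution $y'$, supported on singletons and on the sets that it contracts [4, 7]. These sets form a laminar family, and each is strongly connected in $G$. Let $\mathcal L$ consist of the singletons of $V-r$ and the sets with $y'_S>0$.

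By complementary slackness, $\alpha(\delta^{in}(S))=1$ whenever $y'_S>0$. Also, for each edge $e$ of $G$, the values $y'_S$ of the sets that $e$ enters sum to $c'_e\ge Mc_e$. Take $w=y'/M$. □

From now on we work with the output of Lemma 4 for $M=6t$. We need some definitions.

**Spines.** The *children* of a set in $\mathcal L$ are the maximal members properly contained in it. For $U\in\mathcal L$ and $u,v\in U$, fix a path $P^U_{uv}$ in $G[U]$ as follows. Take a simple path in the graph obtained by contracting the children of $U$, and fill it in recursively inside each child. The result meets each member of $\mathcal L$ in a subpath or not at all.

The *weight* of $P^U_{uv}$ is the total weight of the members $S\subseteq U$ of $\mathcal L$ that it meets. Let $d(U)$ be the largest weight over all $u,v\in U$. Choose one path of this weight, call it the *spine* of $U$, and let $h_U$ be its first vertex. By Lemma 4(3),

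$$c_{uv}\le c(P^U_{uv})\le d(U)\qquad(u,v\in U).\tag{2}$$

If an edge $u'u$ of $G$ enters $U$ but no larger member of $\mathcal L$, then this edge followed by $P^U_{uv}$ still enters each member at most once. Hence

$$c_{u'v}\le d(U)\qquad(v\in U).\tag{3}$$

**Blocks.** The set $V$ is a *block*, with the one-vertex spine $h_V=r$. Given a block $U$, consider the members of $\mathcal L$ contained in it. Those that meet its spine are *touched* in $U$. The maximal ones that miss its spine are again blocks, called the *sub-blocks* of $U$.

The spines of the blocks partition $V$, and each member of $\mathcal L$ is touched in exactly one block. Let $D_U$ be the sum of $d(B)$ over the sub-blocks $B$ of $U$. Then, summing over blocks,

$$\sum_{U}D_U=\sum_{U\ne V}d(U)=\Lambda.\tag{4}$$

The *nodes* of $U$ are its sub-blocks and the vertices of its spine. For a spine vertex $v$ we put $h_v=v$ and $d(v)=0$. Every edge of $G$ joins two distinct nodes of exactly one block.

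An edge of $G$ that enters a node of $U$ is *deep* if it also enters a touched set, and *local* otherwise. For $U=V$ all such edges are local. For $U\ne V$, the edges coming from outside $U$ and the edges entering spine vertices are deep. Let $m(B)$ be the $\alpha$-value of the deep edges entering the node $B$.

For $U\neq V$, the *parent* of a sub-block $B$ is the smallest touched set containing it. An edge entering $B$ is deep exactly when it enters the parent.

The *clusters* of $U$ are the strongly connected components of the graph formed by the local edges on the sub-blocks. In each cluster $Q$ fix a *center* $A_Q$, and put $m(Q)=\sum_{B\in Q}m(B)$. Local edges enter no touched set, so for $U\ne V$ all sub-blocks of a cluster have the same parent. Lemma 4(2) therefore gives $m(Q)\le1$.

**Lifts.** The *lift* of an edge $e$ from a node $A$ to a node $B$ is the edge $h_Ah_B$. By (2) and (3), it costs at most

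$$d(A)+d(B)\ \text{ if $e$ is local},\qquad d(A)+d(B)+c_e\ \text{ if $e$ is deep}.\tag{5}$$

A circulation on the nodes of $U$ lifts to a circulation on $V$. If at most $k$ units arrive at each sub-block, the lift costs at most $2kD_U$ plus the cost of the flow on deep edges.

By (5), lifts of local edges are suitable for Lemma 3. It remains to deal with the deep edges. Fix a block $U\ne V$ for the next two lemmas.

**Return paths.** Every sub-block can be reached from a spine vertex along local edges. If not, choose an unreachable sub-block whose parent $S$ is minimal, and let $Y$ be the union of the unreachable sub-blocks with parent $S$. Since $S$ meets the spine and $G[S]$ is strongly connected, some edge goes from $S\setminus Y$ to $Y$. This edge is local and starts in a reachable node, a contradiction.

For each deep edge $e$ entering a node $B$, fix a simple path $\Pi_e$ of local edges on the nodes, from a spine vertex $\sigma(e)$ to $B$. If $B$ is a spine vertex, this path is trivial. As local edges enter no touched set, $\Pi_e$ lies inside every touched set that contains $B$.

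The next lemma supplies the full value of every deep edge, partly along the edge itself and partly along its return path, without overloading any sub-block.

**Lemma 5.** *There is a vector $\varphi\le\alpha$ on the edges joining distinct nodes of $U$ with the following properties. Put $\varphi_e=0$ on the edges entering $U$, and $\iota_e=\alpha_e-\varphi_e$ for every deep edge $e$.*

1. *For every node $B$,*
$$\varphi(\text{local edges into }B)+m(B)=\varphi(\text{edges out of }B)+\sum_{e:\,\sigma(e)=B}\iota_e .$$
2. *For every touched set $S$, the support of $\varphi$ induces an acyclic graph on the children of $S$.*
3. *For every sub-block $B$, the sum of $\iota_e$ over the paths $\Pi_e$ containing $B$ is at most 1.*

*Proof.* We process the touched sets from larger to smaller. At $S$ we define $\varphi$ on the set $E_S$ of edges of $G$ between different children of $S$. For a union $X\subseteq S$ of nodes, let

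$$\nu_S(X)=\varphi(\text{edges from $X$ to $U\setminus S$})+\sum\{\iota_e:\ e\text{ deep, not inside }S,\ \sigma(e)\in X\}.$$

All terms are known when $S$ is reached. Indeed, if a deep edge $e$ lies in $E_{S'}$, then $\sigma(e)\in S'$. So if $\sigma(e)\in S$ and $e$ is not inside $S$, then $S'\supsetneq S$.

We maintain that $\nu_S(S)=1$. For $S=U$ this says that $\alpha(\delta^{in}(U))=1$.

Let $S$ be a touched set that is not a singleton. Let $\mu(X)$ be the $\alpha$-value of the edges from outside $S$ into $X$, so that $\mu(S)=1$. For every nonempty union $X$ of children,

$$\mu(X)+\alpha(E_S\cap\delta^{in}(X))=\alpha(\delta^{in}(X))\ge1\ge\nu_S(X).$$

By Lemma 1, we can choose $\varphi\le\alpha$ on $E_S$ so that every child $C$ satisfies

$$\mu(C)+\varphi(E_S\cap\delta^{in}(C))=\nu_S(C)+\varphi(E_S\cap\delta^{out}(C)).\tag{6}$$

Cancelling cycles on the children gives property 2.

Let $C$ be a touched child. The deep edges that are inside $S$, are not inside $C$, and have $\sigma(e)\in C$ are exactly the edges of $E_S$ entering $C$. Therefore

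$$\nu_C(C)=\nu_S(C)+\varphi(E_S\cap\delta^{out}(C))+(\alpha-\varphi)(E_S\cap\delta^{in}(C)).$$

By (6), this equals $\alpha(\delta^{in}(C))=1$, so the induction continues.

For a sub-block $B$, property 1 is equation (6) with $C=B$. For a spine vertex $v$, it is the identity $\nu_{\{v\}}(\{v\})=1=m(v)$.

Finally, let $\Pi_e$ contain a sub-block $B$ with parent $S$. The path cannot enter $S$, so $\sigma(e)\in S$. If $e$ were inside $S$, it would enter a touched proper subset of $S$. That set would contain $\Pi_e$, and hence $B$, contrary to the definition of the parent. So $\iota_e$ is counted in $\nu_S(S)=1$, which proves property 3. □

We now round this flow to multiples of $1/t$. Every deep edge that survives then carries enough flow to pay for itself.

**Lemma 6.** *There are a set $F_U$ of deep edges joining nodes of $U$, and a circulation $\psi_U$ on $V$ supported on lifts of local edges and of edges in $F_U$, such that:*

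1. *If $Q$ is a cluster and $X\subseteq V$ contains $h_{A_Q}$ and misses the spine of $U$, then $\psi_U(\delta^{in}(X))\ge m(Q)-1/t$.*
2. *$c(\psi_U)+6c(F_U)\le8D_U+(6t+1)\sum_e c_e\alpha_e$, where the sum is over the edges joining distinct nodes of $U$.*

*Proof.* For each sub-block $B$ in a cluster $Q$, fix simple paths of local edges within $Q$ from $B$ to $A_Q$ and from $A_Q$ to $B$.

We build a network $N$. Its vertices are the nodes of $U$, together with two vertices $Q^-$ and $Q^+$ for each cluster $Q$. Both new vertices stand for $A_Q$. Put $B^*=Q^-$ for $B\in Q$, and $B^*=B$ for a spine vertex $B$. Each edge of $N$ carries a flow and stands for a walk on the nodes.

| Type | For each | Edge of $N$ | Flow | Walk |
|---|---|---|---|---|
| I | local $e$ from $A$ to $B$ with $\varphi_e>0$ | $A\to B$ | $\varphi_e$ | $e$ |
| II | deep $e$ from $A$ to $B$ with $\varphi_e>0$ | $A\to B^*$ | $\varphi_e$ | $e$, then to the center if $B$ is a sub-block |
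| III | deep $e$ entering a sub-block $B$ | $\sigma(e)\to B^*$ | $\iota_e$ | $\Pi_e$, then to the center |
| IV | cluster $Q$ | $Q^-\to Q^+$ | $m(Q)$ | trivial |
| V | sub-block $B\in Q$ | $Q^+\to B$ | $m(B)$ | from the center to $B$ |

These flows form a circulation by Lemma 5(1). At a spine vertex, the terms of the trivial return paths cancel from both sides.

Along the corresponding walks, at most 4 units arrive at each sub-block $B$:

- at most $\alpha(\delta^{in}(B))=1$ from $\varphi$;
- at most 1 from the return paths, by Lemma 5(3);
- at most $m(Q)\le1$ from the paths to the center;
- at most $m(Q)\le1$ from the paths leaving the center.

We claim that *every cycle of $N$ contains a spine vertex*. Suppose that a cycle $Z$ does not. Then it has no edge of type III. Regard $Q^-$ and $Q^+$ as lying in the parent of the sub-blocks of $Q$, and let $S$ be the smallest touched set in which all of $Z$ lies.

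If $Z$ passed through $Q^-$ and $Q^+$ for a cluster with parent $S$, it would arrive by an edge of type II. The tail of such an edge is outside $S$, which is impossible. So every vertex of $Z$ lies in a child of $S$, and edges of types IV and V stay within one child. By the minimality of $S$, and since $N$ has no loops, $Z$ visits at least two children. It moves between them on edges in the support of $\varphi$. This contradicts Lemma 5(2) and proves the claim.

Give each edge of $N$ a length equal to the cost of the lift of its walk. Add $6t\,c_e$ to the length of the type II edge that belongs to $e$. By (5), the total length of our circulation is at most the right side of property 2.

By Lemma 1, we can round every flow value up or down to a multiple of $1/t$, keeping a circulation and not increasing the total length. Let $\psi_U$ be the lift of the result. Let $F_U$ consist of the deep edges whose type II edge still has positive flow. That flow is at least $1/t$, which gives property 2.

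Decompose the rounded circulation into cycles of $N$. Those through $Q^-\to Q^+$ have total value at least $m(Q)-1/t$. Each lifts to a closed walk through $h_{A_Q}$ and a spine vertex, and such a walk enters $X$. This gives property 1. □

We can now assemble the input for Lemma 3.

*Proof (of Theorem 2).* Replace the given vectors by those of Lemma 4 with $M=6t$. It suffices to find a tour of cost at most $\frac{t+6}{t-1}M\Lambda$. Start with $f'=f$ and $z=0$, and do the following for each block $U$.

1. If $U\ne V$, close its spine into a cycle by an edge from its last vertex to $h_U$. Add one unit of this cycle to $f'$ and to $z$.
2. For each local edge $e=uv$ entering a sub-block $B$, move $\alpha_e$ units of $f'$ from $uv$ to the two edges $uh_B$ and $h_Bv$. Add $\alpha_e$ to $z$ on $uh_B$.
3. For each sub-block $B$ in a cluster $Q$, take simple local paths within $Q$ from $A_Q$ to $B$ and back. Add $m(B)$ units of the lift of this closed walk to $f'$ and to $z$.
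4. If $U\ne V$, add $\psi_U$ to $f'$ and to $z$.

An edge is local in at most one block, and $\alpha\le f$. Hence $f'$ is a circulation and $z\le f'$.

*Connectivity.* We show that $z(\delta^{in}(X))\ge1-1/t$ for every nonempty $X\subseteq V-r$. Let $U$ be a minimal block that meets $X$ and has $h_U\notin X$. One exists, because $V$ qualifies. If $X$ meets the spine of $U$, then the cycle of step 1 enters $X$ and we are done. Assume that it does not.

Call a sub-block $B$ of $U$ *marked* if it meets $X$. There is at least one, and by the minimality of $U$, a sub-block $B$ is marked exactly when $h_B\in X$. Order the clusters topologically with respect to the local edges. Let $Q$ be the first cluster with a marked sub-block. Let $Y$ be the union of its marked sub-blocks, and let $\theta$ be the sum of $m(B)$ over them.

Since $\alpha$ is rooted, the local edges entering $Y$ have $\alpha$-value at least $1-\theta$. Each starts on the spine, in an earlier cluster, or in an unmarked sub-block of $Q$, and so outside $X$. Step 2 therefore contributes at least $1-\theta$ to $z(\delta^{in}(X))$.

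If $U=V$, then $\theta=0$ and we are done. Otherwise there are two cases.

- If $A_Q$ is unmarked, step 3 contributes at least $\theta$ more.
- If $A_Q$ is marked, step 4 contributes at least $m(Q)-1/t\ge\theta-1/t$ more, by Lemma 6(1).

*Vertex weights.* Build $\ell$ from the following contributions:

- $d(B)$ at $h_B$, for every block $B\ne V$;
- the cost of every edge of a cycle from step 1, at the head of that edge;
- $c_e$ at $h_B$, for every edge $e\in F_U$ entering a node $B$ of $U$.

By (3) and (5), we have $c_{uv}\le\ell(u)+\ell(v)$ whenever $z_{uv}>0$. By (2), the cycle of a block $U$ costs at most $2d(U)$. So (4) gives

$$\ell(V)\le3\Lambda+\sum_{U\ne V}c(F_U).$$

*Cost.* Step 1 adds at most $2\Lambda$ to the cost of $f'$. Step 2 adds at most $2d(B)$ for each block $B\ne V$, by (2) and (3), and so at most $2\Lambda$ in all. In step 3 at most 2 units arrive at each sub-block, so this step adds at most $4\Lambda$.

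Now sum Lemma 6(2) over the blocks. Each edge of $G$ is counted at most once, and we obtain

$$c(f')+6\ell(V)\le c(f)+(2+2+4+8+18)\Lambda+(6t+1)c(\alpha).$$

By Lemma 4(1), $c(f)+6t\,c(\alpha)=6t\Lambda$, and in particular $c(\alpha)\le\Lambda$. The right side is therefore at most $(6t+35)\Lambda\le6(t+6)\Lambda$.

The vector $\frac t{t-1}z$ is rooted and is dominated by the circulation $\frac t{t-1}f'$. Lemma 3 yields a tour of cost at most

$$\frac t{t-1}\bigl(c(f')+6\ell(V)\bigr)\le\frac t{t-1}\cdot6(t+6)\Lambda=\frac{t+6}{t-1}\,M\Lambda .$$

The LP in Lemma 4 and its dual can be solved in polynomial time, with minimum cuts as the separation routine. All remaining steps are polynomially many path, flow and arborescence computations. □
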